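# Atomic Time Scale Generation Beyond the Kalman Limit for Clocks with Frequency Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

The long-term stability of a linear time scale is limited by the random walk frequency noise of its clocks, and Kalman filtering attains this limit. This paper studies arbitrary algorithms for independent second-order clocks whose frequency random walks are Lévy processes of finite variance. Such walks may contain steps, yet they have the usual Allan variance. We prove that, with three or more clocks, the Kalman limit can be beaten unless every walk is Gaussian. We then introduce an effective random walk level $\rho$, defined by a scalar equation. Consider $N\ge5$ clocks with comparable white frequency noise levels $\sigma_1$ and comparable $\rho$, sampled at an interval where white frequency noise dominates. An explicit real-time algorithm has Allan variance at most $C(\sigma_1^2/\tau+\rho^2\tau)/N$ at all averaging times $\tau$, where $C$ is universal. For unimodal step laws, no algorithm improves on this by more than a universal factor, even with post-processing. A walk made of steps at rate $\lambda$ has $\rho\le\lambda\sigma_1$ whatever the step sizes, so the gain over Kalman filtering is unbounded. The upper bound also holds for four clocks under a stronger sampling condition, and it fails in general for two or three.

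## 1 Introduction

### 1.1 Background

An atomic time scale is computed from differences between clock readings. The motion common to all clocks is invisible in these data, although it determines the stability of the scale. Standard algorithms, such as the GPS composite clock [3] and Kalman Plus Weights [4], handle this motion through a weighted mean.

Ishizaki, Kawaguchi, Yano and Hanado [1] analyzed this mean in their explicit ensemble mean framework. For second-order clocks with Gaussian noise, they showed that the essential role of the Kalman filter is to estimate the unobservable common state. The filter selects the weights that are best in the long term. These are proportional to $\sigma_{2i}^{-2}$, where $\sigma_{2i}$ is the random walk level of clock $i$. The resulting Allan variance grows as $D_{\rm K}\tau/3$, where

$$D_{\rm K}:=\Big(\sum_{i}\sigma_{2i}^{-2}\Big)^{-1}.$$

We call $D_{\rm K}$ the *Kalman limit*. Dey et al. [2] extended the framework to ensembles containing masers, again with Gaussian noise.

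An Allan variance plot, however, cannot show that a random walk is Gaussian. A compound Poisson process of frequency steps has the same Allan variance as a Wiener process [5]. Such steps, induced by lamplight jumps, contribute to the random walk noise of GPS rubidium clocks [6]. Practical algorithms detect steps or reduce the weights of abnormal clocks [7]–[9]. In statistics, it is classical that the mean of three or more independent, identically distributed observations is the best equivariant estimator only for Gaussian errors [10]. To our knowledge, neither line of work determines how stable a time scale can be when its clocks make steps.

### 1.2 Contributions

We identify the noise parameter that replaces $\sigma_2$ when nonlinear algorithms are allowed. It is the level $\rho$ obtained by clipping each step at a self-consistent threshold. For independent second-order clocks with finite-variance Lévy walks, we prove the following.

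- With at least three clocks, $D_{\rm K}$ is the limit for all algorithms if and only if every walk is Gaussian (Theorem 1).
- Take at least five clocks with comparable $\sigma_1$ and $\rho$, sampled where white frequency noise dominates. One real-time scale performs, up to a universal factor and at every averaging time, as if the clocks were Gaussian with random walk level $\rho$. The clocks can be synchronized to it by frequency regulation. Four clocks suffice under a stronger sampling condition (Theorem 2).
- For unimodal step laws, a matching lower bound holds for all algorithms, including post-processed ones (Theorem 3).
- No such upper bound, uniform over step laws, holds for two or three clocks (Theorem 4).

Thus, when the walk consists of rare large steps, the attainable long-term stability is governed by the *white* frequency noise and the step rate. The long-term Allan variance of the individual clocks drops out of the bound.

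Several ingredients have precedents. Voting is standard in fault-tolerant synchronization [11], and multiscale constructions appear in linear time scales [12] and median pyramids [13]. The clipped second moment is Pruitt's function [14]. The four-clock rule uses the midpoint principle of optimal recovery [15]. Theorem 1 adapts the argument of [10], and Theorem 3 uses the information inequality for equivariant estimation [16].

### 1.3 Mathematical Preliminaries

#### 1.3.1 Symbols

The letters $C$ and $c$ denote positive universal constants that may change from line to line. We write $\|X\|_p:=(\mathbb E|X|^p)^{1/p}$ and $x_+:=\max(x,0)$. The value of $x$ clipped to $[-b,b]$ is $[x]_b$. The lag operator is $Lx[k]:=x[k-1]$.

The *hat* of center $t$ and width $s$ is $\Lambda(u):=(1-|u-t|/s)_+$. Define

$$\langle\Lambda,h\rangle:=\frac{h(t+s)-2h(t)+h(t-s)}{s}=\int h\,d\Lambda'.$$

This pairing is linear in $\Lambda$ and vanishes for affine $h$. It equals $\int\Lambda\,dZ$ if $h$ is the integral of $Z$. The *children* $\Lambda^-,\Lambda^\circ,\Lambda^+$ of $\Lambda$ have width $s/2$ and centers $t-s/2,\ t,\ t+s/2$. They satisfy

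$$\Lambda=\tfrac12\Lambda^-+\Lambda^\circ+\tfrac12\Lambda^+. \tag{1}$$

#### 1.3.2 Lévy Processes

A centered Lévy process $Z$ of finite variance is specified by a Wiener coefficient $g\ge0$ and a Lévy measure $\nu$ [17]. Its steps form a Poisson point process of intensity $dt\,\nu(dx)$. Splitting $\nu$ into a sum splits $Z$ into independent processes. For bounded $\phi$ of compact support,

$$\mathbb E\,e^{\mathrm i\int\phi\,dZ}=e^{\int\psi(\phi(t))dt},\qquad \psi(a):=-\frac{g^2a^2}{2}+\int(e^{\mathrm iax}-1-\mathrm iax)\,\nu(dx). \tag{2}$$

We also use the Mecke formula [18]. For a Poisson process $\mathcal P$ of intensity $\mu$ and any $F\ge0$,

$$\mathbb E\sum_{x\in\mathcal P}F(x,\mathcal P)=\int\mathbb E\,F(x,\mathcal P\cup\{x\})\,\mu(dx).$$

We call $\nu$ *unimodal* if it has a density that is nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$. Examples are $\nu=0$ and centered Gaussian, Laplace or uniform steps.

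## 2 Problem Setting

### 2.1 Single Atomic Clock Model

The reading deviation of a free-running clock is

$$h(t)=\sigma_1W(t)+\int_0^tZ(u)\,du,$$

where $\sigma_1>0$, $W$ is a standard Wiener process, and $Z$ is an independent process as in Section 1.3.2. Deterministic phase and frequency offsets do not affect the results and are omitted. Let

$$\sigma_2^2:=g^2+\int x^2\nu(dx)\in(0,\infty).$$

The model of [1] is the case $\nu=0$. All second moments depend only on $\sigma_1$ and $\sigma_2$. In particular, the Allan variance is always $\sigma_1^2/\tau+\sigma_2^2\tau/3$.

The *effective random walk level* is the positive solution $\rho$ of

$$\rho^2=g^2+\int\min(x^2,\sigma_1\rho)\,\nu(dx). \tag{3}$$

It exists and is unique, because the right side divided by $\rho^2$ decreases continuously and strictly from $\infty$ to $0$. Clearly $\rho\le\sigma_2$. If $g=0$ and $\nu$ has total mass $\lambda$, then (3) gives

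$$\rho\le\lambda\sigma_1. \tag{4}$$

### 2.2 Ensemble Atomic Clock Model

Consider $N\ge2$ independent clocks with parameters $\sigma_{1i},g_i,\nu_i,\sigma_{2i},\rho_i$. Write $h_i[k]:=h_i(k\tau_0)$, where $\tau_0$ is the sampling interval. The measurements are

$$y_i[k]=h_i[k]-h_N[k]+w_i[k],\qquad i<N,$$

where the $w_i$ are independent white Gaussian noises of variances $r_i\ge0$. Put $w_N:=0$ and $r_N:=0$, and call $\tilde h_i:=h_i+w_i$ the *readings*. The data are exactly the differences of the readings.

A *time scale* is a sequence $z[k]=h_N[k]+f_k(y)$, where $f_k$ is any measurable function of all past and future data. It is *real-time* if $f_k$ uses only data up to time $k$, and *linear* if every $f_k$ is affine.

Frequency regulation acts as in [1]. An input $u_i$ changes $h_i$ to $h_i^{\rm c}=h_i+\epsilon_i$, where

$$\epsilon_i[k+1]=2\epsilon_i[k]-\epsilon_i[k-1]+\tau_0u_i[k]. \tag{5}$$

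The controller knows $\epsilon_i$, so it can recover the free-running measurements.

### 2.3 Problems to Discuss

#### 2.3.1 The Allan Variance

For a positive multiple $\tau$ of $\tau_0$, let $\Lambda_{k,\tau}$ be the hat of center $k\tau_0$ and width $\tau$. Define

$$\sigma_{\sf A}^2(\tau;z):=\limsup_{k\to\infty}\tfrac12\mathbb E\langle\Lambda_{k,\tau},z\rangle^2,\qquad D(z):=\limsup_{\tau\to\infty}\frac{3\sigma_{\sf A}^2(\tau;z)}{\tau}.$$

Our lower bounds hold uniformly in $k$, and the scales we construct have eventually stationary second differences. Averaging over $k$ would therefore give the same results.

#### 2.3.2 Illustrative Problems

The first clock in the example of [1] has $\sigma_1=1.7\times10^{-10}$ and $\sigma_2\approx1.5\times10^{-13}$, with time in seconds. Suppose that its walk consisted of one step per day on average. Its Allan variance, the Kalman gains and $D_{\rm K}$ would be unchanged. Yet (4) gives $\rho<2\times10^{-15}$, so that $\sigma_2^2/\rho^2>5000$. This gap leads to four questions.

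- **Q1** When is the Kalman limit a limit for all algorithms?
- **Q2** Can a real-time scale reach the level $\rho$, and can physical clocks follow it?
- **Q3** Can any algorithm go substantially below $\rho$?
- **Q4** How many clocks are needed?

Section 3 treats Q1, Section 4 treats Q2, and Section 5 treats Q3 and Q4.

## 3 Analysis of the Kalman Limit

**Theorem 1.** Every linear time scale satisfies $D(z)\ge D_{\rm K}$. If all $\nu_i$ vanish, so does every time scale. If $N\ge3$ and some $\nu_i\neq0$, there is a real-time scale with $D(z)<D_{\rm K}$.

*Proof.* Take $\tau_0=1$. Let $q_i:=D_{\rm K}/\sigma_{2i}^2$ and $\bar Z:=\sum_iq_iZ_i$. Since $q_i\sigma_{2i}^2$ does not depend on $i$, the process $\bar Z$ is uncorrelated with every $Z_i-Z_j$. Hence it is uncorrelated with $y$ and with $h_N-\int\bar Z$.

For a linear scale and a hat of width $\tau$, the variable $\langle\Lambda,z\rangle$ is therefore the sum of $\int\Lambda\,d\bar Z$, of variance $2D_{\rm K}\tau/3$, and an uncorrelated term. In the Gaussian case the second term is independent of the first for every scale. This proves the first two claims.

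Now let $X_i:=(1-L)^2\tilde h_i$. For $a\in\mathbb R^N$ with $\sum_ia_i=0$, the variable $F_a[k]:=\exp(\mathrm i\sum_ia_iX_i[k])$ is a function of the data up to time $k$. Differentiating (2) gives

$$\mathbb E\big[(\bar Z(k)-\bar Z(k-2))F_a[k]\big]=-2\mathrm i\,\mathbb E\big[F_a[k]\big]\sum_i\chi_i(a_i), \tag{6}$$

where $\chi_i(b):=q_i\int_0^1\psi_i'(bu)\,du=q_i\psi_i(b)/b$. Each $\chi_i$ is continuous, with $\chi_i(0)=0$. Also $\mathbb E[F_a[k]]\ne0$ by (2).

Suppose that (6) vanishes for all such $a$. For distinct $i,j,l$, we then have $\chi_i(b)+\chi_j(b')+\chi_l(-b-b')=0$. Setting $b=0$ and $b'=0$ in turn shows that $\chi_i$ is additive, hence linear. Thus every $\psi_i$ is quadratic and every $\nu_i$ vanishes.

Consequently, if some $\nu_i\ne0$, the centered real or imaginary part $G[k]$ of some $F_a[k]$ has covariance $\gamma\neq0$ with $\bar Z(k)-\bar Z(k-2)$. Define a real-time scale, started at $\sum_iq_i\tilde h_i$, by

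$$(1-L)^2z=\sum_iq_iX_i-\theta G .$$

The right side is centered, stationary and 2-dependent, so $D(z)$ is the sum of its autocovariances. The autocovariances of $\sum_iq_iX_i$ sum to $D_{\rm K}$. Its cross-covariances with $G[k]$ telescope to $\gamma$, because $G[k]$ is independent of the noise outside $[k-2,k]$. Hence $D(z)=D_{\rm K}-2\theta\gamma+O(\theta^2)$, which is below $D_{\rm K}$ for a suitable $\theta$. ∎

Theorem 1 settles **Q1**. It does not give the size of the improvement, which is the subject of the rest of the paper.

## 4 Nonlinear Ensemble Mean Synchronization

### 4.1 General Framework

We call a set of clocks *matched* if their $\sigma_{1i}$ differ by a factor of at most two, and likewise their $\rho_i$. Their step laws may differ otherwise. Throughout this section the clocks are matched and satisfy

$$r_i\le\sigma_{1i}^2\tau_0,\qquad 2\sigma_{2i}\tau_0\le\sigma_{1i}. \tag{A}$$

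Up to constants, (A) says that white frequency noise dominates at the sampling interval. The example in [1] satisfies it by a wide margin. For four clocks we also need

$$\sigma_{2i}^2\tau_0\le\sigma_{1i}\rho_i. \tag{B}$$

Put $\bar\sigma:=\max_i\sigma_{1i}$, $\bar\rho:=2\max_i\rho_i$ and $T:=\bar\sigma/\bar\rho$. Then $T\ge\tau_0$ by (A), and (3) gives

$$g_i^2+\int\min(x^2,\bar\sigma\bar\rho)\,\nu_i(dx)\le\frac{\bar\sigma\bar\rho}{\sigma_{1i}\rho_i}\,\rho_i^2\le\bar\rho^2 .$$

Call a step *large* if $x^2>\bar\sigma\bar\rho$. In each clock, large steps occur at rate at most $1/T$, and the rest of $Z_i$ has variance rate at most $\bar\rho^2$.

We add the known parabola $\frac{t^2}{2}\int_{x^2>\bar\sigma\bar\rho}x\,\nu_i(dx)$ to reading $i$, keeping the notation $\tilde h_i$. This correction is zero for symmetric $\nu_i$. Then

$$\tilde h_i=U_i+S_i,$$

where $S_i$ is the piecewise linear phase produced by the large steps, and $U_i$ is centered and independent of $S_i$.

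Fix a *root* hat $\Lambda_0$ centered on the sampling grid, of width $\ell=2^j\tau_0\le T$. A *local rule* is an odd Borel function $R$ of the readings on the support of $\Lambda_0$ with two properties:

- Adding an affine function to one reading leaves $R$ unchanged.
- Adding the same function $\varphi$ to all readings adds $\langle\Lambda_0,\varphi\rangle$ to $R$.

Thus $R-\langle\Lambda_0,\tilde h_1\rangle$ is computable from the data, and $R$ can serve as the frequency change of a virtual clock. We first construct local rules that are insensitive to large steps, and then assemble them into one scale.

### 4.2 Local Estimation of the Unobservable State

In this subsection we choose units and origin so that $\ell=\bar\sigma=1$ and $\Lambda_0$ has support $[-1,1]$. The sampling interval is then $s_0=2^{-j}$, and large steps occur at rate at most

$$\kappa:=\ell/T=\bar\rho\le1 .$$

Condition (A) gives $r_i\le s_0$ and $\sigma_{2i}s_0\le1$, while (B) gives $\sigma_{2i}^2s_0\le\kappa$.

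A *dyadic hat* has width $s\in\{1,\frac12,\ldots,s_0\}$, center in $s\mathbb Z$, and support in $[-1,1]$. For such a hat and every $p<\infty$,

$$\|\langle\Lambda,U_i\rangle\|_p\le C_p\,s^{-1/2}. \tag{7}$$

Indeed, the white frequency and measurement noises contribute a Gaussian variable of variance at most $8/s$. The remaining part is centered, and all its cumulants are at most $2$ in modulus.

#### 4.2.1 A Voting Rule for Five Clocks

For a dyadic hat $\Lambda$ of width $s$, let $X_i:=\langle\Lambda,\tilde h_i\rangle$ for $i=1,\ldots,5$. Let $\mathrm{med}(\Lambda)$ be their median, and put

$$\vartheta_s:=s^{-1/2}(\kappa s)^{-1/4}.$$

The hat is *accepted* if three of the $X_i$ lie in an interval of length $2\vartheta_s$, or if $s=s_0$. Otherwise it is *rejected*. Define

$$R(\Lambda):=\begin{cases}\mathrm{med}(\Lambda),&\Lambda\text{ accepted},\\ \frac12R(\Lambda^-)+R(\Lambda^\circ)+\frac12R(\Lambda^+),&\Lambda\text{ rejected}.\end{cases} \tag{8}$$

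By (1), $R:=R(\Lambda_0)$ is a local rule. Put $\vartheta:=3\kappa^{-1/4}$.

**Lemma 1.** The rule (8) satisfies $\mathbb E(|R|-\vartheta)_+^2\le C\kappa^2$.

*Proof.* Fix a dyadic hat of width $s$. Write $X_i=v_i+\xi_i$, with $v_i:=\langle\Lambda,U_i\rangle$ and $\xi_i:=\langle\Lambda,S_i\rangle$. The step rate and (7) with $p=4$ give

$$\mathbb P(|X_i|>\vartheta_s)\le C\kappa s. \tag{9}$$

We next show that false agreement is rare:

$$\mathbb P(|X_i-x|\le2\vartheta_s)\le C\kappa s\,\vartheta_s/|x|\qquad\text{if }|x|\ge3\vartheta_s. \tag{10}$$

On this event $|X_i|\ge|x|/3$. The case $|v_i|\ge|x|/6$ has probability at most $Cs^{-2}x^{-4}=C\kappa s(\vartheta_s/x)^4$. Otherwise clock $i$ has $n\ge1$ large steps under $\Lambda$, and the largest, $J$, satisfies $|J|\ge|x|/(6n)$.

Condition on $U_i$, on $n$, on all step sizes, and on the times of the other steps. The value of $\Lambda$ at the time of $J$ is uniform on $[0,1]$. The conditional probability of this case is therefore at most $4\vartheta_s/|J|\le24n\vartheta_s/|x|$. Since $\mathbb En\le2\kappa s$, this proves (10).

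For every dyadic hat, define

$$Y_\Lambda:=\vartheta_s\mathbf 1\{\text{rejected}\}+|\mathrm{med}(\Lambda)|\,\mathbf 1\{\text{accepted},\ |\mathrm{med}(\Lambda)|>3\vartheta_s\}.$$

Unrolling (8) gives $R=\sum b_\Lambda\mathrm{med}(\Lambda)$, where $b_\Lambda\ge0$ and $\sum b_\Lambda\Lambda=\Lambda_0$. In particular $b_\Lambda\le1$. Each hat in this sum is accepted, and is either the root or a child of a rejected hat. As $\vartheta_{s/2}\le2\vartheta_s$,

$$|R|\le\vartheta+18\sum_\Lambda Y_\Lambda. \tag{11}$$

If $Y_\Lambda>0$, three of the $|X_i|$ exceed $\vartheta_s$. By (9), this has probability at most $C(\kappa s)^3$. If a hat of width $s>s_0$ is accepted, two other values lie within $2\vartheta_s$ of the median. For each possible median index $i$, condition on $X_i$ and apply (10) to those two clocks. The factor $X_i^2$ cancels, and (9) gives

$$\mathbb EY_\Lambda^2\le C(\kappa s)^3\vartheta_s^2\qquad(s>s_0).$$

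For $s=s_0$, apply (9) to the two other clocks instead. We have

$$X_i^2\mathbf 1\{|X_i|>3\vartheta_s\}\le4v_i^2\mathbf 1\{|v_i|>\vartheta_s\}+4\xi_i^2$$

and $\mathbb E\xi_i^2\le2s_0\sigma_{2i}^2\le2/s_0$. Therefore

$$\mathbb EY_\Lambda^2\le C(\kappa s_0)^3\vartheta_{s_0}^2+C\kappa^2s_0\qquad(s=s_0).$$

There are at most $2/s$ hats of width $s$, and each $Y_\Lambda$ is independent of all but at most four others of that width. Also $\mathbb EY_\Lambda\le Cs^{3/2}\|Y_\Lambda\|_2$ by the Cauchy–Schwarz inequality. Hence

$$\Big\|\sum_{\text{width }s}Y_\Lambda\Big\|_2^2\le\frac Cs\max_{\text{width }s}\mathbb EY_\Lambda^2\le C\kappa^{5/2}s^{1/2}+C\kappa^2\mathbf 1\{s=s_0\}.$$

Summing the square roots over dyadic $s$ and using (11) completes the proof. ∎

The proof also shows that (8) examines a bounded expected number of distinct hats.

#### 4.2.2 A Rule for Four Clocks

With four clocks a vote can tie: two clocks stepping up look like the other two stepping down. We therefore compare all possible explanations of the data.

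**Lemma 2.** For four clocks that also satisfy (B), there is a local rule with $\mathbb E(|R|-\vartheta)_+^2\le C\kappa^{1/16}$.

*Proof.* **Step 1: explanations.** An *explanation* $\mathcal E$ assigns to each clock a function $U_i$ on the grid and finitely many steps $(t_a,J_a)$. All its step times are distinct and lie in $(-1,1)$. It produces the readings $U_i+S_i$, where $S_i$ is the sum of $J_a(t-t_a)_+$ over the steps of clock $i$. We attach to it the following quantities:

- $n$ is the total number of steps.
- $d$ is the least length of a closed interval containing three points among the step times and $\pm1$. We set $d:=2$ if $n=0$.
- $M(\Lambda):=\max_i|\langle\Lambda,U_i\rangle|$, and $H$ is the maximum of $s^{2/3}M(\Lambda)$ over dyadic hats, where $s$ is the width.

A step $a$ is *suspect* if, for some dyadic width $s'$, both of the following hold:

1. Another step of $\mathcal E$ lies within $4s'$ of $t_a$.
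2. Either $s'=s_0$, or $|J_a|\le16M(\Lambda)$ for some dyadic hat of width $s'$ centered within $5s'$ of $t_a$.

Let $\Psi$ be the sum of $|J_a|$ over the suspect steps. With a large universal constant $C_0$, put

$$\Phi(\mathcal E):=C_0(1+n^{12}+H^{12}+d^{-4/5})+2\Psi .$$

**Step 2: a deterministic inequality.** Suppose that the readings of $\mathcal E$ and $\mathcal E'$ differ by a common function $\varphi$ plus an affine function for each clock. We claim that

$$|\langle\Lambda_0,\varphi\rangle|\le\Phi(\mathcal E)+\Phi(\mathcal E'). \tag{12}$$

Mark the quantities of $\mathcal E'$ by primes, and let $F_i:=S_i-S_i'$. For every dyadic hat and every $i$,

$$|\langle\Lambda,F_i\rangle-\langle\Lambda,\varphi\rangle|\le M(\Lambda)+M'(\Lambda). \tag{13}$$

Let $s$ be the larger of $s_0$ and the greatest power of two not exceeding $\min(d,d')/16$. Put $\varepsilon:=(H+H')s^{-2/3}$. For a dyadic hat $\Lambda$ of width $s$ and center $t$, let $\Psi_\Lambda$ be the sum of $|J_a|$ over the suspect steps of both explanations with $\Lambda(t_a)>0$. We show that

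$$|\langle\Lambda,\varphi\rangle|\le7\varepsilon+\Psi_\Lambda. \tag{14}$$

If some clock has no step under $\Lambda$ in either explanation, (14) follows from (13). Assume therefore that every clock has one, so that there are at least four steps under $\Lambda$.

Suppose first that $s=s_0$. If an explanation has two or more steps under $\Lambda$, they are all suspect. Hence at most one step under $\Lambda$ is not suspect. Applying (13) to a clock that does not carry it gives (14).

Suppose next that $s>s_0$, so that $16s\le\min(d,d')$. Each explanation then has exactly two steps under $\Lambda$, and each clock carries exactly one of the four. The interval $[t-7s,t+7s]$ contains no other step and neither of $\pm1$. On this interval, $F_i=\alpha_i(\,\cdot-t_i)_+$ up to an affine function, where $|\alpha_i|$ is the size of the step of clock $i$.

The three hats of width $s$ centered at $t-s,\ t,\ t+s$ sum to one at every $t_i$. So (13) gives $|\alpha_i-\alpha_j|\le6\varepsilon$. Let $\alpha:=\min_i|\alpha_i|$ and $\delta:=\max_it_i-\min_it_i$. If $\alpha\le6\varepsilon$, then (13) gives (14). If $\delta\le2s_0$, all four steps are suspect, and (14) holds again.

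In the remaining case, $|\alpha_i|\le2\alpha$ for all $i$, and there is a dyadic width $s'$ with $\delta/4<s'\le\delta/2$. Let $\Lambda_1$ be a dyadic hat of this width with center nearest to the earliest $t_i$. It is at least $1/2$ at that time and zero at the latest $t_i$. Applying (13) to these two clocks gives

$$\alpha\le4\big(M(\Lambda_1)+M'(\Lambda_1)\big).$$

By symmetry, assume $M(\Lambda_1)\ge M'(\Lambda_1)$. Both steps of $\mathcal E$ then have size at most $16M(\Lambda_1)$. They lie within $4s'$ of each other and within $5s'$ of the center of $\Lambda_1$. Thus they are suspect, and (13) gives (14).

Now expand $\Lambda_0$ in dyadic hats of width $s$. The coefficients lie in $[0,1]$, and $\langle\Lambda,F_1\rangle\ne0$ for at most $2(n+n')$ of these hats. From (13), (14) and $s\ge\min(d,d')/32$,

$$|\langle\Lambda_0,\varphi\rangle|\le\varepsilon+|\langle\Lambda_0,F_1\rangle|\le C(1+n+n')(H+H')\min(d,d')^{-2/3}+2(\Psi+\Psi').$$

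Young's inequality with exponents $12,12,6/5$ gives (12).

**Step 3: the rule.** Given the actual readings, consider every $\mathcal E$ for which the actual readings minus those of $\mathcal E$ equal a common function $\varphi_{\mathcal E}$ plus affine functions. An explanation without steps always qualifies. Put

$$R^-:=\sup_{\mathcal E}\big(\langle\Lambda_0,\varphi_{\mathcal E}\rangle-\Phi(\mathcal E)\big),\qquad R^+:=\inf_{\mathcal E}\big(\langle\Lambda_0,\varphi_{\mathcal E}\rangle+\Phi(\mathcal E)\big).$$

By (12), $R^-\le R^+$, and both are finite. They are Borel, because for each fixed $n$ the optimization is semialgebraic. Hence $R:=(R^-+R^+)/2$ is a local rule. The true decomposition of Section 4.1 gives an explanation with $\varphi_{\mathcal E}=0$. Therefore $|R|\le\Phi$, evaluated at the true decomposition.

**Step 4: moments.** For the true decomposition, $n$ has bounded moments of every order. So has $H$, since (7) gives $\mathbb EH^p\le C_p\sum_ss^{p/6-1}$, which is bounded for $p>6$.

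For $x\le1$, the event $d<x$ requires three steps within distance $x$, or two steps within $x$ of an endpoint. Hence $\mathbb P(d<x)\le Cx^2$. It follows that $\|\Phi-2\Psi\|_{9/4}\le C$, and so

$$\mathbb E(\Phi-2\Psi-\vartheta)_+^2\le C\vartheta^{-1/4}\le C\kappa^{1/16}.$$

Finally, $\Psi^2\le n\sum_{\text{suspect}}J_a^2$. If $n_{s'}$ counts the steps within $4s'$ of a fixed time, then $\mathbb E[(n+1)n_{s'}]\le C\kappa s'$. For a step of size $x$ and $s'>s_0$, the second condition in the definition of a suspect step has probability at most $C\min(1,x^{-4}s'^{-2})$ by (7). It is independent of the steps. The Mecke formula, with integrals over large steps, gives

$$\begin{aligned}\mathbb E\Psi^2&\le C\kappa\sum_i\int x^2\Big(s_0+\sum_{s'}s'\min(1,x^{-4}s'^{-2})\Big)\nu_i(dx)\\&\le C\kappa\sum_i\int(s_0x^2+1)\,\nu_i(dx)\le C\kappa^2 .\end{aligned}$$

The last inequality uses (B). This proves the lemma. ∎

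#### 4.2.3 Recovering the Ensemble Mean

The rule should coincide with the ordinary mean when no step occurs. For $4\le N\le9$, take $R$ from Lemma 2 if $N=4$. Otherwise take it from Lemma 1, applied to the first five clocks. Define the local rule

$$\hat X:=R+\frac1N\sum_{i=1}^N\big[\langle\Lambda_0,\tilde h_i\rangle-R\big]_{2\vartheta},$$

and let $\bar U:=\frac1N\sum_iU_i$.

**Lemma 3.** In the original units, $\eta:=\hat X-\langle\Lambda_0,\bar U\rangle$ satisfies

$$\mathbb E\eta^2\le C\,\frac{\bar\sigma^2}{\ell}\Big(\frac\ell T\Big)^{1/16}.$$

*Proof.* We keep the normalized units. The value $\hat X$ is 1-Lipschitz in $R$, so replacing $R$ by $R':=[R]_\vartheta$ changes it by at most $(|R|-\vartheta)_+$.

Each term $R'+[\langle\Lambda_0,\tilde h_i\rangle-R']_{2\vartheta}$ has modulus at most $3\vartheta$. It equals $v_i:=\langle\Lambda_0,U_i\rangle$ unless clock $i$ has a large step or $|v_i|>\vartheta$. This exceptional event has probability at most $C\kappa$. Lemmas 1 and 2, (7), and the Cauchy–Schwarz inequality give

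$$\mathbb E\eta^2\le C(\kappa^{1/16}+\kappa\vartheta^2+\kappa^{1/2})\le C\kappa^{1/16}.$$

The normalized unit of frequency is $\bar\sigma/\sqrt\ell$, which gives the claim. ∎

### 4.3 Real-Time Algorithm for All Averaging Times

The positive power of $\ell/T$ in Lemma 3 lets us add the errors of all widths without a logarithmic loss.

**Theorem 2.** Consider $N$ matched clocks satisfying (A). Suppose that $N\ge5$, or that $N=4$ and (B) holds. There is a real-time scale $z$ such that, for every positive multiple $\tau$ of $\tau_0$,

$$\sigma_{\sf A}^2(\tau;z)\le\frac CN\Big(\frac{\bar\sigma^2}{\tau}+\bar\rho^2\tau\Big). \tag{15}$$

There are causal inputs in (5) such that $\mathbb E(h_i^{\rm c}[k]-z[k])^2\le C\bar\sigma^2\tau_0$ for every $i$ and all large $k$. If the $\nu_i$ are symmetric, the algorithm needs no noise parameters other than $\bar\sigma$ and $\bar\rho$.

*Proof.* Take $\tau_0=1$, and first let $N\le9$. Put $m_j:=2^j$ and choose $p$ with $T/2<m_p\le T$. Define

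$$A_m:=\frac1m\sum_{l=0}^{m-1}L^l,\qquad Q_j:=\tfrac14A_{m_j}(3+L^{m_j}).$$

These filters have nonnegative coefficients summing to one. From $A_{2m}=\frac12A_m(1+L^m)$ we obtain $A_{m_j}^2-A_{m_{j+1}}^2=m_j(1-L)Q_jA_{m_j}^2$. Summing over $0\le j<p$ and multiplying by $(1-L)^2$ gives

$$(1-L)^2=(1-L)\sum_{j<p}Q_j\frac{(1-L^{m_j})^2}{m_j}+\frac{(1-L^{m_p})^2}{m_p^2}. \tag{16}$$

Let $\hat X_j[k]$ and $\eta_j[k]$ be the quantities of Lemma 3 for the root with support $[k-2m_j,k]$. Each $\eta_j$ is stationary and $2m_j$-dependent. Let $z[k]$ be the mean of the readings for $k<2m_p$. Thereafter, set

$$(1-L)^2z=(1-L)\sum_{j<p}Q_j\hat X_j+\frac{\hat X_p-\mathbb E\eta_p}{m_p}. \tag{17}$$

By (16) and the definition of a local rule, $(1-L)^2(z-\tilde h_1)[k]$ depends only on data up to time $k$. So $z$ is a real-time scale. For symmetric laws $\mathbb E\eta_p=0$, because the rules are odd.

Let $e:=z-\bar U$ and $\tilde\eta_j:=\eta_j-\mathbb E\eta_j$. Apply (16) to $\bar U$, subtract the result from (17), and apply $mA_m^2$. For large $k$,

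$$\frac{(1-L^m)^2e}{m}=(1-L^m)\sum_{j<p}Q_jA_m\tilde\eta_j+\frac m{m_p}A_m^2\tilde\eta_p .$$

Finite dependence and Lemma 3 give

$$\|A_m\tilde\eta_j\|_2\le C\bar\sigma\,(m_j/T)^{1/32}\max(m,m_j)^{-1/2}.$$

The sum over $j$ is geometric on each side of $m_j=m$. Hence

$$\Big\|\frac{(1-L^m)^2e}{m}\Big\|_2\le C\frac{\bar\sigma}{\sqrt m}\min\Big(1,\frac mT\Big)^{1/32}+C\bar\rho\sqrt m .$$

The Allan variance of $\bar U$ is at most $(4\bar\sigma^2/m+\bar\rho^2m/3)/N$. This proves (15) for $N\le9$.

For $N\ge10$, divide the clocks into groups of five to nine and average their scales with weights proportional to group size. The second differences of these scales are centered and independent. This gives the factor $1/N$.

For the regulation, let $o_i:=z-h_i-w_i$, whose value at time $k$ is known at time $k$. By (5), we may choose $u_i[k]$ so that $\epsilon_i[k+1]=2o_i[k]-o_i[k-1]$. Then

$$h_i^{\rm c}-z=-w_i-(1-L)^2o_i .$$

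Its mean square is at most $C\bar\sigma^2\tau_0$, by (A) and the bound just proved for $m=1$. ∎

Theorem 2 answers **Q2**. For identical clocks that meet its assumptions and whose walks consist of steps at rate $\lambda$, it gives

$$D(z)\le\frac{C\lambda^2\sigma_1^2}{N},\qquad\text{whereas}\qquad D_{\rm K}=\frac{\sigma_2^2}{N}.$$

For $N\ge5$, keep $\sigma_1$, $\sigma_2$ and $\tau_0$ fixed and let $\lambda\to0$. The Allan variance of each clock stays the same, while $D(z)/D_{\rm K}\to0$.

## 5 Limits of Time Scale Generation

### 5.1 Least Allan Variance over All Algorithms

For an arbitrary ensemble, define

$$V(\tau):=\Big(\sum_{i=1}^N\frac{1}{\sigma_{1i}^2/\tau+\rho_i^2\tau}\Big)^{-1}.$$

**Theorem 3.** Suppose that every $\nu_i$ is unimodal. For any sampling interval and measurement noise levels, every time scale satisfies $\sigma_{\sf A}^2(\tau;z)\ge cV(\tau)$ at every averaging time.

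*Proof.* Fix a hat $\Lambda$ of width $\tau$ centered at a grid point $t_0\ge\tau$. Let $f(t):=\sin(\pi(t-t_0)/\tau)$ on its support and $f:=0$ elsewhere. Put $\varphi(t):=\int_0^tf$. Then

$$\langle\Lambda,\varphi\rangle=4/\pi,\qquad\int f^2=\tau,\qquad\int\dot f^2=\pi^2/\tau.$$

Fix a finite horizon containing the support. For each clock, we construct below a shift of its noise variables that changes $h_i$ to $h_i+\theta\varphi$ on this horizon. Conditionally on auxiliary variables, it combines a Cameron–Martin shift of a Wiener process with translations of finitely many variables of finite Fisher information. Let $I_i$ be its expected Fisher information at $\theta=0$, and let $\Xi$ be the sum of the scores of all clocks.

By independence, $\mathbb E\Xi^2=\sum_iI_i$. The shift leaves the data unchanged. Hence $\mathbb E[G\Xi]=0$ for every bounded, and so every square-integrable, function $G$ of the data on the horizon. Differentiating the mean of $\langle\Lambda,h_N\rangle$ gives $\mathbb E[\langle\Lambda,h_N\rangle\Xi]=4/\pi$. The Cauchy–Schwarz inequality yields

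$$\mathbb E\big(\langle\Lambda,h_N\rangle+G\big)^2\ge\frac{16}{\pi^2\sum_iI_i}. \tag{18}$$

It suffices to achieve

$$I_i\le C\min\Big(\frac{\tau}{\sigma_{1i}^2},\frac1{\rho_i^2\tau}\Big) \tag{19}$$

uniformly in the horizon. The resulting bound extends to functions of all the data by $L^2$ approximation. We now drop the index $i$.

Shifting $W$ by $\theta\varphi/\sigma_1$ gives $I=\tau/\sigma_1^2$. If $g^2\ge\rho^2/2$, shifting the Wiener part of $Z$ by $\theta f$ gives $I\le2\pi^2/(\rho^2\tau)$.

It remains to obtain the second bound when $g^2<\rho^2/2$. Let $T_1:=\sigma_1/\rho$ and $\beta(x):=\min(1,x^2/(\sigma_1\rho))$. By (3), $\int\beta\,d\nu>1/(2T_1)$. Slicing the unimodal density into its level sets represents $\nu$ as a mixture, with mixing measure $\mu(db)$, of uniform laws between $0$ and $b$. Since $\int\beta\,d\mu\ge\int\beta\,d\nu$, there is a finite measure $\mu'\le\mu/2$ with

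$$\int\beta\,d\mu'=\frac1{4T_1}.$$

The density $2\sin^2(\pi u)$ on $[0,1]$ is at most twice the uniform density, and its Fisher information for location is $4\pi^2$. Therefore $Z$ has an independent component with steps $b_n\xi_n$ at times $t_n$. Here $(t_n,b_n)$ is a Poisson process of intensity $dt\,\mu'(db)$, and the $\xi_n$ are independent with this density.

Condition on all $(t_n,b_n)$ and define

$$\zeta(t):=\int_0^t\dot f(u)\prod_{u<t_n\le t}\big(1-\beta(b_n)\big)\,du .$$

Then $f(t)=\zeta(t)+\sum_{t_n\le t}\beta(b_n)\zeta(t_n-)$. Shift step $n$ by $\theta\beta(b_n)\zeta(t_n-)$, and shift $W$ by $\theta\sigma_1^{-1}\int_0^t\zeta$. Together these shifts add $\theta\varphi$ to $h$. Using $\beta(b)^2/b^2\le\beta(b)/(\sigma_1\rho)$ and the Mecke formula,

$$I=\mathbb E\Big[\int\frac{\zeta^2}{\sigma_1^2}\,dt+4\pi^2\sum_n\frac{\beta(b_n)^2\zeta(t_n-)^2}{b_n^2}\Big]\le\frac{1+\pi^2}{\sigma_1^2}\int\mathbb E\zeta(t)^2\,dt .$$

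The product in $\zeta$ lies in $[0,1]$ and has mean $e^{-(t-u)/(4T_1)}$. Thus

$$\|\zeta(t)\|_2\le\int_0^t|\dot f(u)|\,e^{-(t-u)/(8T_1)}\,du.$$

Young's convolution inequality gives $\int\mathbb E\zeta^2\le64\pi^2T_1^2/\tau$. So $I\le C/(\rho^2\tau)$, which proves (19). ∎

**Corollary 1.** Suppose that all step laws are unimodal and that the ensemble is a disjoint union of groups, each satisfying the assumptions of Theorem 2. At every averaging time,

$$cV(\tau)\le\inf_{z}\sigma_{\sf A}^2(\tau;z)\le\inf_{z\text{ real-time}}\sigma_{\sf A}^2(\tau;z)\le CV(\tau).$$

If there is only one group, a single real-time scale attains the upper bound for all $\tau$.

*Proof.* The lower bound is Theorem 3. Define $V_{\mathcal G}$ like $V$, using only the clocks of a group $\mathcal G$. Since these clocks are matched, (15) bounds the Allan variance of their scale by $CV_{\mathcal G}(\tau)$. Averaging the group scales with weights $V(\tau)/V_{\mathcal G}(\tau)$ gives the upper bound. ∎

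This answers **Q3** for unimodal step laws. Up to constants, $V$ is the weighted-mean optimum of [1, Lemma 2] with $\sigma_{2i}$ replaced by $\rho_i$. In the long term, the weight of a group in the proof is proportional to the sum of its $\rho_i^{-2}$. A group with a poor Allan variance can therefore deserve most of the weight.

### 5.2 Number of Clocks Required

**Theorem 4.** The following hold for identically distributed clocks, any sampling interval, and every time scale $z$.

(i) If $N=2$ and $\nu$ is symmetric, then $D(z)\ge\sigma_2^2/2=D_{\rm K}$.

(ii) Let $N=3$ and $g=0$. Let steps $+J$ and $-J$ each occur at rate $\lambda/2$, where $J\ge e^4\sigma_1\sqrt\lambda$. Then $\rho=\lambda\sigma_1$ and

$$D(z)\ge\frac{\rho^2}{65}\log\frac{\sigma_2}{\rho}.$$

*Proof.* (i) The map $(h_1,h_2)\mapsto(-h_2,-h_1)$ preserves the joint law and the difference, and it reverses the sign of the mean. So the mean has conditional expectation zero given $h_1-h_2$ and $w_1$. Every scale is the mean plus a function of these. Its Allan variance is therefore at least that of the mean.

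(ii) Choose units with $\sigma_1=\lambda=1$. Then $\rho=1$ and $\sigma_2=J\ge e^4$. Let $\bar Z$ be the mean of the three $Z_i$. Divide time into cells of length $\delta:=(\log J)/(4J^2)$, and distinguish two types of cell:

- In type 1, the only step is $-J$ in clock 3.
- In type 2, the only steps are one $+J$ in clock 1 and one $+J$ in clock 2.

Their probabilities are $\pi_1=(\delta/2)e^{-3\delta}$ and $\pi_2=(\delta/2)^2e^{-3\delta}$. Both types change the frequency differences by the same amount.

We give the algorithm extra information. For each cell, reveal all its steps, unless it has type 1 or 2, in which case reveal only that it has one of these types. Reveal also the increments of the mean of the $W_i$ within the cell, and the continuous phase differences with their initial phase and frequency removed. Together with the measurement noises, this information determines $y$ and $h_3-\int\bar Z$. The cells are conditionally independent, so

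$$\mathbb E\langle\Lambda,z\rangle^2\ge\sum_{\text{cells}}\mathbb E\,\mathrm{Var}\Big(\int_{\text{cell}}\Lambda\,d\bar Z\ \Big|\ \text{information on the cell}\Big). \tag{20}$$

Let $P_1$ and $P_2$ be the laws of the revealed paths for the two types. The phase differences, viewed orthogonally to $(1,1,1)$, form a standard planar Wiener process with drift. For fixed step times, the two drifts differ by at most $\sqrt2J$ in norm. The Cameron–Martin formula and convexity of relative entropy give

$$\mathrm{KL}(P_2\|P_1)\le J^2\delta=\tfrac14\log J .$$

Under $P_2$, the positive part of $\log(dP_2/dP_1)$ therefore has mean at most $\frac14\log J+1$. Since $\log(\pi_1/\pi_2)\ge\log J\ge4$, Markov's inequality shows that the posterior probability $P$ of type 2 is at most $1/2$ with $P_2$-probability at least $1/2$. Consequently,

$$\mathbb E[P(1-P)]=\mathbb E[(1-P)\mathbf 1\{\text{type }2\}]\ge\pi_2/4 .$$

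Let $\Lambda_{\min}$ be the minimum of $\Lambda$ on the cell. The integral in (20) is at most $-J\Lambda_{\min}/3$ for type 1 and at least $2J\Lambda_{\min}/3$ for type 2. The cell thus contributes at least $J^2\Lambda_{\min}^2\pi_2/4$.

As $\tau\to\infty$, we have $\sum_{\text{cells}}\Lambda_{\min}^2\sim2\tau/(3\delta)$, uniformly in the center of the hat. Hence

$$D(z)\ge\frac{J^2\pi_2}{4\delta}=\frac{e^{-3\delta}}{64}\log J\ge\frac{\log J}{65}.$$

Restoring the units proves (ii). ∎

In both cases $\sigma_2/\rho$ can be arbitrarily large, while (A) and (B) hold for noiseless measurements at a small enough sampling interval. Four is therefore the least number of clocks for which (15) holds uniformly over step laws. This answers **Q4**.

## 6 Concluding Remarks

The Allan variances of the clocks do not determine how stable their time scale can be. For groups of matched clocks with unimodal steps, under the stated size and sampling conditions, the least Allan variance is $V(\tau)$ up to universal constants. This order is reached in real time by a nonlinear estimate of the unobservable state. Kalman filtering, like every linear algorithm, can miss it by an arbitrarily large factor.

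The constants have not been optimized, and no simulation or experiment is reported. The four-clock rule, unlike the voting rule, is not claimed to be efficiently computable. The lower bound of Theorem 3 is proved only for unimodal laws. The three-clock example uses steps of a fixed size, so it remains open whether three clocks suffice within the unimodal class. Flicker noise, random frequency drift, and steps shared by several clocks lie outside the model.
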